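# On the split closure and the split rank of the Partition polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Partition polytope of $n$ positive integer weights is the linear relaxation of the problem of dividing them into two groups of equal weight. We determine, up to a factor $n^{o(1)}$, how many rounds of cutting planes are needed to empty it when the weights are drawn uniformly from $\{1,\dots,M\}$, with even sum and $M\ge 3^n$. For $M=\lceil n^{\beta n}\rceil$ with fixed $0<\beta\le1$, the split rank and the Chvátal rank are both $n^{\min\{1,\,2-2\beta\}+o(1)}$ with high probability. In the same random model, the split closure becomes empty at $M=n!/2^n$, up to a polynomial factor. For arbitrary weights, we prove that deciding emptiness of the split closure of the Partition polytope is NP-complete, which strengthens a theorem of Lee.

**Keywords:** Integer programming; Split closure; Split rank; Chvátal rank; Number partitioning; Lattices

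## 1 Introduction

Let $P\subseteq\mathbb R^n$ be a rational polytope, all of whose variables are required to be integer. For $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$, write $S(\pi,\pi_0)=\{x:\pi x\le\pi_0\text{ or }\pi x\ge\pi_0+1\}$. The *split closure* of $P$, due to Cook, Kannan, and Schrijver [9], is
$$\bigcap_{(\pi,\pi_0)}\operatorname{conv}\big(P\cap S(\pi,\pi_0)\big).$$
It is contained in the *Chvátal closure*, which is defined by the inequalities $\pi x\le\lfloor\max_{z\in P}\pi z\rfloor$ for $\pi\in\mathbb Z^n$. If $P$ has no integer point, its *split rank* is the number of times the split closure must be taken to reach the empty set. The *Chvátal rank* is defined likewise.

Lee [20] proved that it is NP-complete to decide whether the split closure is empty, even for polytopes in $[0,1]^n$. The proof turns a knapsack instance into a specially designed polytope that is symmetric about $u=(\frac12,\dots,\frac12)$. One kind of knapsack instance already comes with a polytope that has this symmetry. For positive integers $a_1,\dots,a_n$, the *Partition polytope* is
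$$P(a)=\Big\{x\in[0,1]^n:\ \sum_{i=1}^n a_ix_i=\frac12\sum_{i=1}^n a_i\Big\}.$$
We ask what split cuts do to this polytope. When is its split closure empty, and how many rounds are needed otherwise? We always assume that $\sum_i a_i$ is even, since for an odd sum the vector $\pi=a$ empties the closure.

By a *random instance* we mean a vector $a$ chosen uniformly among the vectors of even sum in $\{1,\dots,M\}^n$, where $M=M(n)$. *With high probability* means with probability tending to 1 as $n\to\infty$. Our main result is the following.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $M\ge3^n$ and $R=\min\{n,\,1+n^2M^{-2/n}\}$. For a random instance, with high probability, $P(a)$ has no integer point and*
$$R\,e^{-C\sqrt{\ln n\ln\ln n}}\ \le\ \text{split rank of }P(a)\ \le\ \text{Chvátal rank of }P(a)\ \le\ CR .$$

Suppose that the weights have $\beta n\log_2 n$ bits. Then both ranks are $n^{1-o(1)}$ for $0<\beta\le\frac12$, and $n^{2-2\beta+o(1)}$ for $\frac12\le\beta\le1$. The point at which one round suffices can be located to within $O(\log n)$ bits.

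**Theorem 1.2.** *For a random instance, with high probability, the split closure of $P(a)$ is nonempty if $3^n\le M\le n^{-3}\,n!/2^n$, and empty if $M\ge n^4\,n!/2^n$.*

We also show that Lee's theorem holds for Partition polytopes.

**Theorem 1.3.** *Given $a$ in binary, it is NP-complete to decide whether the split closure of $P(a)$ is empty. The problem remains NP-hard when $P(a)$ has no integer point.*

We prove Theorem 1.2 in Section 3, Theorem 1.1 in Sections 4 and 5, and Theorem 1.3 in Section 6. Section 7 extends Theorem 1.1 to $t$-branch split cuts.

## 2 Related work

Caprara and Letchford [7] proved that separating split cuts is NP-hard. Mahajan and Ralphs [22] proved the same for finding one disjunction that certifies infeasibility, and Cornuéjols, Lee, and Li [10] for emptiness of the Chvátal closure in the hypercube.

For random weights, perfect partitions disappear at about $n$ bits (Borgs, Chayes, and Pittel [5]). Chvátal [8] showed that random knapsack problems with large coefficients are hard for a class of algorithms that branch on variables. Furst and Kannan [15] found short certificates of infeasibility for almost all subset sum instances with $cn\log n$ bits, for some constant $c$. Pataki and Tural [23] showed that, with $2n^2$ bits, branching on one integer vector nearly parallel to $a$ proves infeasibility for almost all right-hand sides. These last two results are the closest to Theorem 1.2.

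A polytope in $[0,1]^n$ without integer points has Chvátal rank at most $n$ [4]. Bhardwaj and Narayanan [3] recently bounded the split rank of every pure integer program by a polynomial in its encoding length, using a transference theorem to lower a convex function in each round. Section 4 applies this principle with Chvátal-Gomory cuts.

The linear lower bounds on split rank of Cornuéjols and Li [11] and Dash and Dubey [12] track half-integral points. For $M\ge4^n$, a union bound shows that with high probability $u$ is the only half-integral point of $P(a)$, so we need a different construction. We keep the usual scheme in which surviving points protect other points for one more round (see [6]). Fixing some coordinates while moving orthogonally to a few constraints is borrowed from discrepancy theory [2, 21]. Lemma 5.5 is modeled on the canonical filtration of a lattice [17].

We write $\|\cdot\|$ for the Euclidean norm and $\langle z\rangle$ for the distance from $z\in\mathbb R$ to the nearest integer. Let $\mathcal L$ be a lattice of rank $d\ge1$ whose nonzero vectors have length at least $\rho$, and let $\mathcal L^*\subseteq\operatorname{span}\mathcal L$ be its dual. We use the following facts.

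- **(L1)** $\det\mathcal L\ge(\rho/\sqrt d)^d$ (Minkowski).
- **(L2)** Every point of $\operatorname{span}\mathcal L$ is within distance $d/(2\rho)$ of $\mathcal L^*$ (Banaszczyk [1]).
- **(L3)** For every $p\in\operatorname{span}\mathcal L\setminus\mathcal L$, some nonzero $v\in\mathcal L^*$ satisfies $\langle vp\rangle\ge\|v\|\operatorname{dist}(p,\mathcal L)/(6d)$ ([1]; in this form, [3, Lemma 2]).

In the probabilistic arguments, $n$ is large and the $a_i$ are independent and uniform in $\{1,\dots,M\}$. Their sum is even with probability at least $1/3$, so conditioning on this preserves all high probability statements.

## 3 Emptiness of the split closure

Call an integer vector *odd* if the sum of its entries is odd. The symmetry argument in the next lemma is the one used in [20, Claim 5].

**Lemma 3.1.** *The following are equivalent.*

*(a) The split closure of $P(a)$ is empty.*

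*(b) There are an odd vector $\pi$ and a real number $s$ with $\|\pi-sa\|_1<1$.*

*(c) The Chvátal closure of $P(a)$ is empty.*

*Proof.* By linear programming duality,
$$\max_{x\in P(a)}|\pi(x-u)|=\tfrac12\min_{s\in\mathbb R}\|\pi-sa\|_1 .$$
So (b) says that, for some odd $\pi$, the values of $\pi x$ on $P(a)$ lie strictly between the consecutive integers $\pi u\pm\frac12$. This gives (c), and (c) gives (a).

If (a) holds, then $u\notin\operatorname{conv}(P(a)\cap S(\pi,\pi_0))$ for some $(\pi,\pi_0)$. Hence $\pi u=\pi_0+\frac12$, and $\pi$ is odd. This convex hull is then symmetric about $u$. As it misses $u$, it is empty, and (b) follows. □

**Lemma 3.2.** *Let $M\ge3^n$ and $1\le\omega\le\sqrt n$, and let $T\subseteq[n]$ have size $N\ge n/2$. The probability that some real $s$ satisfies $\langle s\rangle\ge1/(2M)$ and $\sum_{i\in T}\langle sa_i\rangle\le\omega$ is*
$$O\big(n^2M(2e\omega/N)^N\big)+e^{-\Omega(n)},$$
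*with absolute implied constants.*

*Proof.* Round $s$ to a multiple of $1/(n^2M)$. It then suffices to add up the probabilities of the events $\sum_{i\in T}\langle sa_i\rangle\le\omega+1/n$ over the multiples $s\in[0,1)$ with $\langle s\rangle\ge1/(3M)$. There are at most $n^2M$ of these. Call $s$ *exceptional* if $\langle hs\rangle<n^3/M$ for some integer $1\le h\le n^2$. There are $O(n^7)$ exceptional multiples.

For every $s$ under consideration,
$$|\mathbb E\cos(2\pi sa_i)|\le\frac{|\sin\pi Ms|}{M|\sin\pi s|}\le0.9 .$$
Indeed, the quotient is at most $1/2$ when $\langle s\rangle\ge1/M$. Otherwise it is $(1+o(1))\sin z/z$ for some $z\in[\pi/3,\pi]$. Since $1-\cos 2\pi y\le2\pi\langle y\rangle$, we get $\mathbb E\langle sa_i\rangle\ge1/63$. By Hoeffding's inequality, the exceptional values contribute $e^{-\Omega(n)}$ in total.

If $s$ is not exceptional, the Erdős–Turán inequality [18, Chapter 2] bounds the discrepancy of $s,2s,\dots,Ms$ modulo 1 by
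$$O\Big(\frac1{n^2}+\sum_{h\le n^2}\frac1{hM\langle hs\rangle}\Big)=O(n^{-2}).$$
By Koksma's inequality [18], the average of a function over these points differs from its integral by at most its variation times the discrepancy. With $\kappa=N/\omega\le n$, this gives $\mathbb E e^{-\kappa\langle sa_i\rangle}\le(2/\kappa)(1+O(1/n))$. By Markov's inequality, the event for $s$ has probability $O(e^{N+1}(2\omega/N)^N)$. □

*Proof of Theorem 1.2.* Suppose first that $3^n\le M\le n^{-3}n!/2^n$. For $T=[n]$ and $\omega=1$, the bound in Lemma 3.2 is $O(n^{-1/2})$ by Stirling's formula. So, with high probability, every pair $(\pi,s)$ as in Lemma 3.1(b) has $\langle s\rangle<1/(2M)$. Subtracting an integer multiple of $a$ keeps $\pi$ odd, so we may assume $|s|<1/(2M)$. Choose $i$ with $\pi_i\ne0$. With high probability $\sum_ja_j\ge2M$, and then
$$\|\pi-sa\|_1\ge1-|s|a_i+|s|\sum_{j\ne i}a_j\ge1 .$$
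Hence no such pair exists.

Now suppose that $M\ge n^4n!/2^n$. Write $a_i=\lceil M\alpha_i\rceil$ with $\alpha$ uniform in $(0,1]^n$. Partition $(\mathbb R/\mathbb Z)^n$ into half-open cubes of side $1/(4n^2)$. Let $A$ be the union of the cubes that meet
$$\{y:\ \|2y-\pi\|_1\le1-2/n\text{ for some odd }\pi\}.$$
Distinct odd vectors are at $\ell_1$-distance at least 2, so $\operatorname{vol}A\ge\frac12(1-2/n)^n2^n/n!$.

Put $X=M/(2n^2)$. For each prime $p\in(X/2,X]$, let $E_p$ be the event that $p\alpha\in A$ modulo 1. It has probability $\operatorname{vol}A$. There are $\Omega(X/\ln X)$ such primes, so the expected number of events that occur is $\Omega(n/\ln n)$.

Let $p'\ne p$ be another such prime. Given $p\alpha$ modulo 1, the coordinates of $p'\alpha$ modulo 1 are independent, and each is uniform on a translate of $p^{-1}\mathbb Z/\mathbb Z$. Therefore
$$\Pr(E_{p'}\mid E_p)\le(1+4n^2/p)^n\operatorname{vol}A=(1+o(1))\operatorname{vol}A .$$
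By Chebyshev's inequality, some $E_p$ occurs with high probability. For $s=2p/M$ and a suitable odd $\pi$, we then have
$$\|\pi-sa\|_1\le1-\frac2n+\frac{2n}{4n^2}+\frac{2pn}M<1 .$$
Lemma 3.1 completes the proof. □

## 4 Upper bound on the Chvátal rank

**Lemma 4.1.** *Suppose that every nonzero $z\in\mathbb Z^n$ with $az=0$ has length at least $d$, where $d\ge2\sqrt n$. Then $P(a)$ has no integer point, and its Chvátal rank is at most $1+676\,n^3/d^2$.*

*Proof.* If $ax=au$ has no solution in $\mathbb Z^n$, dividing by $\gcd(a)$ shows that the Chvátal closure is empty. Otherwise, fix a solution $x^0$ and let $\mathcal L=\mathbb Z^n\cap a^\perp$. The dual $\mathcal L^*$ is the orthogonal projection of $\mathbb Z^n$ onto $a^\perp$.

For each integer solution $z$, the vector $2(z-u)$ is a nonzero element of $\mathcal L$. Hence every $x\in P(a)$ satisfies
$$\operatorname{dist}(x-x^0,\mathcal L)\ge d/2-\sqrt n/2\ge d/4.$$
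Put $\rho=13n/d$.

**Claim 1.** *For all $x\in P(a)$ and $w\in a^\perp$, there is $v\in\mathcal L^*$ with $\|v-w\|\le\rho$ such that the fractional part of $v(x-x^0)$ lies in $(0,\frac34)$.*

*Proof of Claim.* Take the vector $v$ given by (L3) for $x-x^0$, and let $f=\langle v(x-x^0)\rangle$. Multiplying $v$ by $\pm\lfloor1/(2f)\rfloor$ gives $v^0\in\mathcal L^*$ with $\|v^0\|\le12n/d$ such that $v^0(x-x^0)$ has fractional part in $(\frac14,\frac12]$. By (L2), some $v^1\in\mathcal L^*$ is within $n/(2d)$ of $w$. One of $v^1$ and $v^1+v^0$ has the required properties. ◇

Suppose that an iterated Chvátal closure $K$ of $P(a)$ satisfies $\|z-u\|^2\le r$ for all $z\in K$. Consider $x\in K$ such that $y=x-u$ has $\|y\|^2>r-1/(16\rho^2)$. Apply Claim 1 with $w=\gamma y$, where $\gamma=4\rho^2$, and let $\pi\in\mathbb Z^n$ project to the resulting $v$. For $z\in K$,
$$\pi(z-x)=v(z-u)-vy\le\frac{\gamma r}2+\frac{\|v\|^2}{2\gamma}-vy=\frac\gamma2\big(r-\|y\|^2\big)+\frac{\|v-\gamma y\|^2}{2\gamma}<\frac14 .$$
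The fractional part of $\pi x=\pi x^0+v(x-x^0)$ lies in $(0,\frac34)$. So the Chvátal-Gomory cut with normal $\pi$ removes $x$.

Each round therefore lowers $r$ by $1/(16\rho^2)$. We can start with $r=n/4$, so the rank is at most $1+4n\rho^2$. □

*Proof of the upper bound in Theorem 1.1.* A fixed nonzero integer vector is orthogonal to $a$ with probability at most $1/M$. Applying this to the vectors in $\{\pm1\}^n$ shows that, with high probability, $P(a)$ has no integer point. Its Chvátal rank is then at most $n$ [4]. This suffices when $M^{1/n}<28$.

Otherwise, let $d=\sqrt n\,M^{1/n}/14\ge2\sqrt n$. The number of integer vectors of length at most $d$ is bounded by the volume of a ball of radius $d+\sqrt n/2$. This volume is at most $(7d/\sqrt n)^n=M/2^n$. Thus Lemma 4.1 applies with high probability and gives rank $O(1+n^2M^{-2/n})$. □

## 5 Lower bound on the split rank

We prove the bound for a stronger operator, the lattice closure of [14]. Let $t=\lfloor\ln n\rfloor$, let $P_0=P=P(a)$, and define
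$$P_{k+1}=\bigcap_{\pi^1,\dots,\pi^t\in\mathbb Z^n}\operatorname{conv}\{x\in P_k:\ \pi^1x,\dots,\pi^tx\in\mathbb Z\}.$$
Each $P_k$ is convex and is contained in the $k$th split closure of $P$.

Vectors in $\mathbb R^S$, for $S\subseteq[n]$, are padded with zeros when needed. A subscript $T$ denotes the restriction of a vector, or of all vectors of a lattice, to the coordinates in $T$. A point $x$ is *integral on* a lattice $\Lambda\subseteq\mathbb Z^S$ if $\pi x\in\mathbb Z$ for all $\pi\in\Lambda$.

**Definition 5.1.** Let $m\ge1$ and $\lambda>0$ be real. A lattice $\Lambda\subseteq\mathbb Z^S$ is *$(m,\lambda)$-robust* if the following hold.

- **(R1)** $\xi_i^2\le\|\xi\|^2/(4m)$ for all $\xi\in\operatorname{span}\Lambda$ and $i\in S$.
- **(R2)** For each $T\subseteq S$ with $|S\setminus T|\le m$, every vector in $\mathbb Z^T\setminus\Lambda_T$ is at distance at least $\lambda$ from $\operatorname{span}\Lambda_T$.

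Decreasing $m$ or $\lambda$ preserves robustness.

**Proposition 5.2.** *There is an absolute constant $C_0$ such that the following holds for large $n$. Suppose that $\mathbb Za$ is $(m,\lambda)$-robust, with $m\le n$ and $\lambda\le1$. Then $u\in P_k$ for every integer $0\le k\le\lambda^2m\,e^{-C_0\sqrt{\ln n\ln\ln n}}$.*

The idea is as follows. A move of length about $1/\lambda$ makes any given $\pi x$ an integer. To allow about $\lambda^2m$ moves, we want their squared lengths to add. We therefore group them into nested phases, each nearly orthogonal to the displacement accumulated before it. This restriction leaves too little room to round certain vectors $\pi$. We round those before the phase begins and keep their values fixed during it.

We may assume $\lambda^2m\ge1$. Put
$$D=\lceil\ln^3n\rceil,\qquad\delta=1/D,\qquad\theta=\lambda/D,$$
and note that $\theta\ge1/n$. The next two lemmas describe the moves.

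**Lemma 5.3.** *Let $\Lambda\subseteq\Gamma\subseteq\mathbb Z^T$ be lattices whose ranks differ by at most $d$. Suppose that every vector in $\Gamma\setminus\Lambda$ is at distance at least $\rho>0$ from $\operatorname{span}\Lambda$. If $x$ is integral on $\Lambda$, then $x$ is a convex combination of points $x+v$ that are integral on $\Gamma$, with $v\in\operatorname{span}\Gamma\cap\Lambda^\perp$ and $\|v\|\le d/\rho$.*

*Proof.* Let $W=\operatorname{span}\Gamma\cap\Lambda^\perp$. If $W=\{0\}$, then $\Gamma=\Lambda$ and we are done. Otherwise, project $\Gamma$ orthogonally onto $W$. The kernel is $\Lambda$, and the nonzero vectors of the image $\bar\Gamma$ have length at least $\rho$.

The lattice $\Gamma$ is generated by $\Lambda$ and preimages of a basis of $\bar\Gamma$. Hence the vectors $v\in W$ for which $x+v$ is integral on $\Gamma$ form a translate of $\bar\Gamma^*$.

Let $r=d/(2\rho)$. For each unit vector $c\in W$, (L2) gives such a $v$ within distance $r$ of $rc$. It satisfies $cv\ge0$ and $\|v\|\le2r$. So no hyperplane strictly separates $0$ from the finitely many such $v$ of length at most $2r$. □

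**Lemma 5.4.** *Let $\Lambda\subseteq\mathbb Z^S$ be $(\nu,\theta)$-robust, and let $T\subseteq S$ with $|S\setminus T|\le\nu$. Let $\Gamma\subseteq\mathbb Z^T$ be a $(\mu,\theta)$-robust lattice of rank at most $D$ that contains $\Lambda_T$. Let $x\in[0,1]^n$ be integral on $\Lambda$, and put $J=\{i\in S\setminus T:0<x_i<1\}$. Then $x$ is a convex combination of points $x+v$ such that*

*(a) $v$ is supported on $T\cup J$ and is orthogonal to $\Lambda$;*

*(b) $x+v$ is integral on $\Gamma$ and has $0,1$ entries on $S\setminus T$;*

*(c) $\|v_T\|\le|J|/\sqrt\nu+D/\theta$ and $\|v_T\|_\infty\le|J|/\nu+D/(\theta\sqrt\mu)$.*

*Proof.* Let $V=\operatorname{span}\Lambda$. By (R1), $\|\xi_T\|^2\ge\frac34\|\xi\|^2$ for $\xi\in V$. So for each $z\in[0,1]^J$ there is a unique $\zeta\in V$ with
$$\xi_T\zeta_T=-\xi_J(z-x_J)\qquad\text{for all }\xi\in V .$$
Taking $\xi=\zeta$ gives $\frac34\|\zeta\|^2\le|J|\,\|\zeta\|/(2\sqrt\nu)$. Thus $\|\zeta\|\le|J|/\sqrt\nu$, and (R1) gives $\|\zeta\|_\infty\le|J|/\nu$.

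Obtain $x(z)$ from $x$ by replacing $x_J$ with $z$ and adding $\zeta_T$ to $x_T$. Then $x(z)-x$ is orthogonal to $\Lambda$. The map $z\mapsto x(z)$ is affine and sends $x_J$ to $x$. So $x$ is a convex combination of the points $x(z)$ with $z\in\{0,1\}^J$.

Each of these points is integral on $\Lambda$ and has $0,1$ entries on $S\setminus T$. It is therefore integral on $\Lambda_T$. By (R2), we can apply Lemma 5.3 to it, with the lattices $\Lambda_T\subseteq\Gamma$ and $\rho=\theta$. The additional move has length at most $D/\theta$. It lies in $\operatorname{span}\Gamma$, so by (R1) its entries are at most $D/(\theta\sqrt\mu)$ in absolute value. □

Next we construct robust lattices. For a lattice $\Gamma\subseteq\mathbb Z^T$ of rank $r$ that contains $a_T$, where $n-|T|\le m$, define its *height* by
$$h(\Gamma)=\ln\frac{2\det\Gamma}{\|a\|}+(r-1)\ln\frac1{2\theta}.$$
It has three properties.

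**(H1)** *Deleting coordinate $i$ lowers the height by at least $\eta/2$, where $\eta$ is the maximum of $\xi_i^2/\|\xi\|^2$ over nonzero $\xi\in\operatorname{span}\Gamma$.* If $\eta<1$, the rank is unchanged and the determinant is multiplied by $\sqrt{1-\eta}$. If $\eta=1$, the rank drops by one and the determinant is divided by the positive integer $c$ with $\Gamma\cap\mathbb Re_i=c\mathbb Ze_i$.

**(H2)** *Adjoining a vector of $\mathbb Z^T\setminus\Gamma$ at distance $\rho$ from $\operatorname{span}\Gamma$ lowers the height by at least $\ln2$ if $\rho<\theta$, and raises it by at most $3\ln n$ if $\rho\le n^2$.* For $\rho>0$ the change is $\ln(\rho/2\theta)$. For $\rho=0$ the determinant is divided by an integer that is at least 2.

**(H3)** *If $r\le D+1$, then $h(\Gamma)\ge r-1$.* Robustness of $\mathbb Za$ gives $2\|a_T\|\ge\|a\|$ and $\Gamma\cap\mathbb Ra_T=\mathbb Za_T$. It also shows that the projection of $\Gamma$ onto $a_T^\perp$ has no nonzero vector shorter than $\lambda$. By (L1), $\det\Gamma\ge\|a_T\|(\lambda/\sqrt D)^{r-1}$. Finally, $\lambda/(2\theta\sqrt D)=\sqrt D/2\ge e$.

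**Lemma 5.5.** *Let $\mu\ge1$ and $n-|T_0|+9\mu D\le m$. Let $\Gamma_0\subseteq\mathbb Z^{T_0}$ contain $a_{T_0}$ and have rank at most $D+1$ and height at most $D-1$. Then there are a set $T\subseteq T_0$ with $|T_0\setminus T|\le8\mu D$ and a $(\mu,\theta)$-robust lattice $\Gamma\subseteq\mathbb Z^T$ that contains $(\Gamma_0)_T$, has rank at most $D$, and satisfies $h(\Gamma)\le h(\Gamma_0)$.*

*Proof.* Start with $\Gamma_0$, and repeat the following step while the current lattice is not $(\mu,\theta)$-robust. If (R1) fails, delete a violating coordinate. Otherwise (R2) fails, and we restrict to a violating subset and adjoin a violating vector.

A step deletes some number $s\le\mu$ of coordinates and raises the rank by at most one. By (H1) and (H2), it lowers the height by at least $\max\{1,s\}/(8\mu)$.

Property (H3) applies at the start. Whenever it applies, the current rank is at most $D$ and the height is nonnegative, so at most $8\mu D$ coordinates have been deleted. After one more step, the rank is at most $D+1$ and at most $9\mu D$ coordinates have been deleted, so (H3) applies again. The height therefore stays nonnegative, and the process stops with the stated bounds. □

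We now set up the phases. Let
$$Q=\big\lceil e^{\sqrt{\ln n\ln\ln n}}\big\rceil,\qquad m_0=\frac{4QD^4}{\theta^2},\qquad m_\ell=400\,QD^4\,m_{\ell-1}.$$
If $2m_1>m$ and $C_0$ is large enough, Proposition 5.2 only concerns $k=0$. So assume $2m_1\le m$, and let $L$ be the largest integer with $2m_L\le m$. Then $L\le\sqrt{\ln n/\ln\ln n}$ and $m_1+\dots+m_L\le m$.

For $1\le\ell\le L$, a *position of level $\ell$* is a triple $(x,S,\Lambda)$ such that

- $x\in P$, with $x_i\in\{0,1\}$ for $i\notin S$ and $|x_i-\frac12|\le2(L-\ell)\delta$ for $i\in S$;
- $n-|S|\le m_{\ell+1}+\dots+m_L$;
- $\Lambda\subseteq\mathbb Z^S$ is $(m_\ell,\theta)$-robust, contains $a_S$, and has rank at most $D$ and height at most $1+3(L-\ell)\ln n$;
- $x$ is integral on $\Lambda$.

A *successor* of this position is a point $x+v\in P$ such that

- **(S1)** $v$ is supported on $S$ and is orthogonal to $\Lambda$;
- **(S2)** for each $i$, either $x_i+v_i\in\{0,1\}$ or $|v_i|\le2\ell\delta$;
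- **(S3)** $\|v\|^2\le m_\ell$.

Since $2L\delta\le\frac14$ and $a_S\in\Lambda$, conditions (S1) and (S2) already imply $x+v\in P$.

**Lemma 5.6.** *If all successors of a position $(x,S,\Lambda)$ of level $\ell$ belong to $P_k$, then $x\in P_{k+Q^{\ell-1}}$.*

*Proof.* Put $\mu=m_{\ell-1}$ and $F=10\mu QD^2$. The definitions give
$$F+9\mu D\le m_\ell,\qquad\frac F{\sqrt{m_\ell}}+\frac{QD}\theta\le\sqrt{\mu Q},\qquad\frac F{m_\ell}+\frac D{\theta\sqrt\mu}\le\delta.\tag{1}$$
In every use of Lemma 5.5 below, we have $|S\setminus T_0|\le F$, the rank is at most $D+1$, and the height is at most $1+6\ln^2n\le D-1$. So its hypotheses hold. We use induction on $\ell$.

Let $\ell=1$, and fix $\pi^1,\dots,\pi^t\in\mathbb Z^n$. Start with $(T,\Gamma)=(S,\Lambda)$, and write $\Gamma^+=\Gamma+\sum_j\mathbb Z\pi^j_T$. While some vector of $\Gamma^+\setminus\Gamma$ is within distance $n^2$ of $\operatorname{span}\Gamma$, adjoin it to $\Gamma$ and apply Lemma 5.5 to get a new pair $(T,\Gamma)$.

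By (R2), the adjoined vector is outside $\operatorname{span}\Gamma$. So $\operatorname{rank}\Gamma^+-\operatorname{rank}\Gamma$ decreases each time, and there are at most $t$ iterations. They add at most $3t\ln n$ to the height and delete at most $8t\mu D\le F$ coordinates.

Apply Lemma 5.4 to $x$, $\Lambda$ and the final $\Gamma$. Then apply Lemma 5.3 to each resulting point, with $\Gamma\subseteq\Gamma^+$ and $\rho=n^2$. This writes $x$ as a convex combination of points $x+v$ that satisfy (S1), are integral on $\Gamma^+$, and have $0,1$ entries outside $T$. In particular, every $\pi^j(x+v)$ is an integer. By (1),
$$\|v_T\|_\infty\le\delta+t/n^2\le2\delta,\qquad\|v\|^2\le F+(\sqrt{\mu Q}+1)^2\le m_1 .$$
So these points are successors. Since $\pi^1,\dots,\pi^t$ were arbitrary, $x\in P_{k+1}$.

Now let $\ell\ge2$. Define
$$\tau(v)=\Big(\sum_{i\in S}\min\{v_i^2,\delta^2\}\Big)^{1/2},\qquad f(v)=\big|\{i\in S:x_i+v_i\in\{0,1\}\}\big| .$$
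For $0\le j\le Q$, let $X_j$ be the set of points $x+v$ that satisfy (S1), (S2) and
$$\tau(v)\le\sqrt{3\mu j}+\frac{jD}\theta+\frac{\min\{f(v),F\}}{\sqrt{m_\ell}}.\tag{2}$$
By (1), such points have $\tau(v)\le3\sqrt{\mu Q}$. As $\|v\|_\infty\le1$, we get $\|v\|^2\le D^2\tau(v)^2\le m_\ell$. So $X_Q$ consists of successors. Also $x\in X_0$. The lemma follows by applying the next claim $Q$ times.

**Claim 2.** *For $j<Q$ and any $k'$, if $X_{j+1}\subseteq P_{k'}$, then $X_j\subseteq P_{k'+Q^{\ell-2}}$.*

*Proof of Claim.* Let $x+v\in X_j$, and put $T_0=\{i\in S:|v_i|\le\delta\}$. Then
$$|S\setminus T_0|\le D^2\tau(v)^2\le9\mu QD^2,$$
and $x+v$ has no integer entry in $T_0$.

Round each entry of $nv_{T_0}$ to a nearest integer to obtain $g\in\mathbb Z^{T_0}$. Then $\|g\|\le n^2$. By (H1) and (H2), the lattice $\Lambda_{T_0}+\mathbb Zg$ has height at most $h(\Lambda)+3\ln n$. Apply Lemma 5.5 to it, obtaining $T$ and $\Gamma$. We have $|S\setminus T|\le9\mu QD^2+8\mu D\le F$.

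Lemma 5.4 writes $x+v$ as a convex combination of points $x+v+v'$. The set $J$ in that lemma satisfies $f(v)+|J|=|S\setminus T|$, and (1) gives $\|v'_T\|_\infty\le\delta$. Hence each $(x+v+v',T,\Gamma)$ is a position of level $\ell-1$. By induction and convexity, it suffices to show that each of its successors $x+v+v'+v''$ lies in $X_{j+1}$.

Put $w=v+v'+v''$. It satisfies (S1), because $v''$ is supported on $T$ and is orthogonal to $\Gamma\supseteq\Lambda_T$. It satisfies (S2), because $\delta+\delta+2(\ell-1)\delta=2\ell\delta$.

To check (2), note that $g_Tv''=0$ and $\|v''\|_\infty\le1$. This gives $|v_Tv''|\le\frac12$. We also have $\|v''\|^2\le\mu$ and
$$\delta^2|S\setminus T|+\|v_T\|^2\le\tau(v)^2+\delta^2|T_0\setminus T|\le\tau(v)^2+\mu .$$
Therefore
$$\tau(w)\le\big(\delta^2|S\setminus T|+\|v_T+v''\|^2\big)^{1/2}+\|v'_T\|\le\sqrt{\tau(v)^2+3\mu}+\frac D\theta+\frac{|J|}{\sqrt{m_\ell}} .$$
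Now use (2) for $v$, together with $\sqrt{(A+B)^2+3\mu}\le\sqrt{A^2+3\mu}+B$ for $A,B\ge0$. We obtain
$$\tau(w)\le\sqrt{3\mu(j+1)}+\frac{(j+1)D}\theta+\frac{f(v)+|J|}{\sqrt{m_\ell}} .$$
Finally, $f(v)+|J|=|S\setminus T|\le\min\{f(w),F\}$. So $x+w\in X_{j+1}$. ◇

This completes the induction. □

*Proof of Proposition 5.2.* We have $au\in\mathbb Z$ and $h(\mathbb Za)=\ln2$, so $(u,[n],\mathbb Za)$ is a position of level $L$. Its successors lie in $P_0$, and Lemma 5.6 gives $u\in P_{Q^{L-1}}$. Since $m<2m_{L+1}=8QD^6\lambda^{-2}(400QD^4)^{L+1}$,
$$Q^{L-1}>\frac{\lambda^2m}{8Q^3D^6(400D^4)^{L+1}}\ge\lambda^2m\,e^{-C_0\sqrt{\ln n\ln\ln n}}$$
for a suitable $C_0$. □

*Proof of the lower bound in Theorem 1.1.* Put
$$c=e^{-5}/4,\qquad\omega=\min\{\sqrt n/2,\ cnM^{-1/n}\},\qquad\lambda=\omega/\sqrt n,\qquad m=n/\ln n .$$
If $\omega<1$, then $R=O(1)$, and the bound holds because the rank is at least 1. So assume $\omega\ge1$. Then $M\le n^n$ and $\lambda^2m=\Omega(R/\ln n)$. By Proposition 5.2, it suffices to show that $\mathbb Za$ is $(m,\lambda)$-robust with high probability.

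Condition (R1) holds because $\|a\|^2\ge nM^2/4$ with high probability. For (R2), there are $e^{o(n)}$ sets $T$ of size $N\ge n-m$. For each of them,
$$M(2e\omega/N)^N\le(4ec)^NM^{m/n}\le e^{-2n}e^n .$$
So, with high probability, the event of Lemma 3.2 occurs for none of these sets.

Suppose then that $\pi\in\mathbb Z^T$ and $\|\pi-sa_T\|<\lambda$. We have $\|\pi-sa_T\|_1<\omega$, so $|s-z|<1/(2M)$ for some integer $z$. Every entry of $\pi-za_T$ has absolute value less than $\lambda+\frac12\le1$. Hence $\pi=za_T$, which proves (R2). □

## 6 Reduction from One-in-Three Satisfiability

By Lemma 3.1, emptiness of the split closure of $P(a)$ is a problem of simultaneous Diophantine approximation. Lagarias [19] proved hardness of such problems in the maximum norm. We need the $\ell_1$-norm, a parity condition, and tolerance exactly 1, so we give a direct reduction.

*Proof of Theorem 1.3.* Membership in NP is [20, Lemma 3.1]. One-in-Three 3SAT without negations is NP-complete [16]. Adding one common new variable to all clauses turns it into the following problem: given a family $\mathcal E$ of four-element subsets of $[k]$, where $k\ge4$, find $\sigma\in\{\pm1\}^k$ such that $\sigma(E):=\sum_{i\in E}\sigma_i=0$ for all $E\in\mathcal E$.

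Put $q=2k+2$ and $K=3(k+4|\mathcal E|)$. For real variables $c=(c_0,\dots,c_k)$, write $y_i=2c_i-c_0$. Let $G$ be the matrix whose rows represent the following linear forms:

- $c_0$, repeated $2K+1$ times;
- $c_i$, repeated $2K$ times for each $i\in[k]$;
- $y_i/q$ for $i\in[k]$ and $y(E)/q$ for $E\in\mathcal E$, each repeated twice.

**Claim 3.** *If the instance is solvable, then $\|\pi-Gc\|_1=1-2/q$ for some odd $\pi$ and some $c\in\{0,1\}^{k+1}$. If $\|\pi-Gc\|_1<1$ for some odd $\pi$ and real $c$, then the instance is solvable.*

*Proof of Claim.* Given a solution $\sigma$, take $c_0=1$ and $c_i=(1+\sigma_i)/2$. Let $\pi$ agree with $Gc$ on the first two groups of rows and vanish on the third. Then $\pi$ is odd and the distance is $2k/q=1-2/q$.

Conversely, suppose that $\|\pi-Gc\|_1<1$ with $\pi$ odd. Copies of the same row must receive the same entry of $\pi$. Let $\bar c_j$ be the entry on the rows for $c_j$. Then $\bar c_0$ is odd and $|c_j-\bar c_j|<1/(2K)$. So $\bar y_i=2\bar c_i-\bar c_0$ is an odd integer with $|\bar y_i-y_i|<3/(2K)$. The third group of rows gives
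$$\sum_i\operatorname{dist}(\bar y_i,q\mathbb Z)+\sum_E\operatorname{dist}(\bar y(E),q\mathbb Z)<\frac q2+\frac12=k+\frac32 .$$
The first $k$ terms are odd and the others are even. So the first $k$ terms equal 1 and the others vanish. Thus $\bar y_i\equiv\sigma_i\pmod q$ for some signs $\sigma_i$, and $\sigma(E)\equiv0\pmod q$ for all $E$. Since $q>4$, the vector $\sigma$ is a solution. ◇

By Theorems 1.1 and 1.2, we can fix a vector $a^0$, independent of the instance, such that $P(a^0)$ has no integer point and has nonempty split closure. Let $g^0,\dots,g^k$ be the columns of the integer matrix $qG$. Put
$$B=2q\Big(1+\sum_j\|g^j\|_1\Big),\qquad\hat a=\Big(\sum_{j=0}^kB^jg^j,\ B^{k+1}a^0\Big).$$
No row of $G$ is zero, so no entry of $\hat a$ is zero. Set $a_i=2|\hat a_i|$. This takes polynomial time. Scaling and sign changes do not affect condition (b) of Lemma 3.1, so we may test that condition on $\hat a$.

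If a sign vector were orthogonal to $\hat a$, successive reduction modulo $B$ would show that its second block is orthogonal to $a^0$. This is impossible, so $P(a)$ has no integer point.

Suppose that the instance is solvable. Take $\pi$ and $c$ from Claim 3, and let $s=\sum_jc_jB^{-j}/q$. Then $sB^{k+1}$ is an even integer. For $j\le k$, the number $sB^j-c_j/q$ is within $1/(q(B-1))$ of an even integer. So, up to a vector with even entries, $s\hat a$ is within $\ell_1$-distance $1/q$ of $(Gc,0)$. Condition (b) follows.

Conversely, suppose that (b) holds for $\pi$ and $s$. The second block of $\pi$ is not odd, by Lemma 3.1 for $a^0$. So the first block is odd, and Claim 3 with $c_j=sqB^j$ shows that the instance is solvable. □

## 7 Implications

The *$t$-branch split closure* of $P$ (see [13]) is the intersection of the sets $\operatorname{conv}(P\cap S_1\cap\dots\cap S_t)$ over all split disjunctions $S_1,\dots,S_t$. It is contained in the split closure. For $t\le\ln n$, its $k$th iterate on $P(a)$ contains the set $P_k$ of Section 5. This gives the following.

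**Corollary 7.1.** *For $M\ge3^n$ and $1\le t\le\ln n$, the bounds of Theorem 1.1 hold with high probability for the $t$-branch split rank of $P(a)$.*

On these random instances, therefore, passing from Chvátal-Gomory cuts to split cuts or $t$-branch split cuts reduces the number of rounds by a factor of at most $n^{o(1)}$.

Theorem 1.3 and Lemma 3.1 also give the following strengthening of [20, Theorem 4.4].

**Corollary 7.2.** *It is NP-hard to decide whether a Partition polytope without integer points has split rank 1. The same holds for the Chvátal rank.*

The two bounds in Theorem 1.1 differ by a factor $e^{O(\sqrt{\ln n\ln\ln n})}$, which comes from the nested phases in Lemma 5.6. We do not know whether it can be removed. In particular, our proof does not show that the split rank is $\Omega(n)$ for $\beta<\frac12$.
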